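# The Exact Second-Order Price of Replicability in Multi-armed Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

A bandit algorithm is $\rho$-replicable if two runs with a common seed and independent rewards draw the same arms with probability at least $1-\rho$. This requirement is known to be asymptotically free up to a constant factor. We ask exactly how much regret it adds. For $K$ Gaussian arms with gaps $\Delta_i$, we show that the optimal regret is
$$\sum_i \frac{2\log T}{\Delta_i}+(\kappa+o(1))\sqrt{8\log T},$$
where $\kappa$ is the value of an isoperimetric partition problem in $\mathbb R^{K-1}$. One algorithm attains this bound at every model with a unique best arm. No algorithm with a uniform polylogarithmic guarantee improves on it outside a null set of models. We compute $\kappa$ exactly for two arms. For any $K$ and $\rho\le1/2$, the second term has order $\rho^{-1}(\sum_i\Delta_i^{-2/3})^{3/2}\sqrt{\log T}$. The best constant in the upper bound is $16(\zeta/3)^{3/2}/\sqrt\pi\approx6.211$, where $-\zeta$ is the first zero of the Airy function. We also find the exact price of replicating only the numbers of draws, or only that of the best arm.

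## 1. Introduction

An adaptive experiment chooses its own data, so repeating it usually produces a different design. In the multi-armed bandit problem, a forecaster draws one of $K$ arms in each of $T$ rounds and tries to minimize regret. Esfandiari et al. (2023), following Impagliazzo et al. (2022), asked for bandit algorithms whose sequence of draws is likely to stay the same when the data are replaced.

### 1.1 The price of replicability

Komiyama, Ito, Yoshida and Koshino (2024) showed that such algorithms can have regret within a universal factor of the Lai–Robbins bound, plus a term of order $\log\log T$. The unspecified factor hides the actual price of replicability, which is the *difference* between the best replicable regret and the best unrestricted regret. We determine that difference.

Its source is easy to describe. An efficient algorithm draws a suboptimal arm about $2\log T/\hat\Delta^2$ times, where $\hat\Delta$ is the empirical gap. This count fluctuates on the scale $\sqrt{\log T}$, and the fluctuation averages out in the expected regret. A replicable algorithm must round the vector of counts so that two runs agree. It can only round upward, because stopping early risks discarding the best arm. The price is the cost of the cheapest upward rounding that is stable under Gaussian noise.

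### 1.2 Main results

Section 3 defines this rounding problem and its value $\kappa$. Sections 4 and 5 prove that $\kappa$ is the exact second-order coefficient for every $K$ and $\rho$. Section 6 evaluates it, and Section 7 treats a relaxed notion of replicability.

**Table 1.** Here $H_1=\sum_i1/\Delta_i$ and $\Delta=\min_i\Delta_i$, with $i$ ranging over suboptimal arms. The function $\ell(\rho)\sim2/(\sqrt\pi\rho)$ is defined in Section 6. Our entries omit $o(\sqrt{\log T})$.

| Work | Regret |
|---|---|
| Esfandiari et al. (2023) | $O(K^2\rho^{-2}H_1\log T)$ |
| Komiyama et al. (2024) | $O\big(H_1\log T+K^2\rho^{-2}H_1\log(K(\log T)/\rho)\big)$ |
| Deb and Banerjee (2026) | $\tilde O(KH_1/\rho^2)$, and $\Omega(KH_1/(\rho^2\log K))$ at some model |
| This work, $K=2$ | $2H_1\log T+\ell(\rho)\sqrt{2\log T}/\Delta$ |
| This work, any $K$, $\rho\le1/2$ | $2H_1\log T+\Theta\big(\rho^{-1}(\sum_i\Delta_i^{-2/3})^{3/2}\big)\sqrt{\log T}$, with sharp upper constant $\approx6.211$ |
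| This work, best arm's count only | $2H_1\log T+\ell(\rho)\Delta(\sum_i\Delta_i^{-4})^{1/2}\sqrt{2\log T}$ |

## 2. Problem Setup

Fix $K\ge2$, $\rho\in(0,1]$ and a compact interval $\mathcal I$ of positive length. Write $d=K-1$ and $L=\log T$.

A *model* is a vector $\mu\in\mathcal I^K$. A *dataset* is an array of independent rewards $r_{i,n}\sim N(\mu_i,1)$, and the $n$-th draw of arm $i$ reveals $r_{i,n}$. The mean of the first $n$ entries of row $i$ is $\hat\mu_{i,n}$. An algorithm knows $T$, uses a seed $U$, and draws arm $i$ a total of $N_i$ times.

Let $\Theta$ be the set of models with a unique best arm $i^*$. For $\mu\in\Theta$, put $\Delta_i=\mu_{i^*}-\mu_i$ and $w(\mu)=(1/\Delta_i)_{i\ne i^*}$. The regret and the *normalized excess regret* are
$$R_T(\mu)=\sum_i\Delta_i\,\mathbb EN_i,\qquad \mathcal E_T(\mu)=\frac{R_T(\mu)-2H_1L}{\sqrt{8L}}.$$

**Definition (Replicability).** Consider two runs with the same seed and independent datasets from the same model. An algorithm is *$\rho$-replicable* if, for all $T$ and $\mu$, the sequences of draws agree with probability at least $1-\rho$. It is *$\rho$-count-replicable* if this holds for the vectors $(N_1,\dots,N_K)$. It is *$\rho$-top-replicable* if this holds for $N_{i^*}$ whenever $\mu\in\Theta$.

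Komiyama et al. (2024) proposed the two relaxed notions as directions for future work.

**Definition (Regularity).** An algorithm is *regular* if there are constants $C,C'$ such that $R_T(\mu)\le C(L/\Delta)^{C'}$ for all $T\ge3$ and $\mu\in\Theta$.

This weakens the uniformity assumption that Garivier et al. (2019) use for second-order lower bounds. UCB and the $K$-armed algorithms of Komiyama et al. satisfy it.

Throughout, $Z,Z',G,G'$ are standard Gaussian vectors, and inequalities between vectors are coordinatewise.

## 3. Foams and the Probability of Nonreplication

**Definition (Foam).** A *foam* is a partition of a cube $Q_M=[0,M)^d$, $M\in\mathbb N$, into countably many Borel cells, repeated periodically over $\mathbb R^d$. Different translates count as different cells. We write $x\sim x'$ when two points share a cell, and $F(x)$ for the coordinatewise supremum of the cell of $x$. We also use $F$ to name the foam.

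Let $V$ be uniform on $Q_M$ and let $w\in(0,\infty)^d$. The *cost* and the *sensitivity* of $F$ are
$$c_w(F)=\mathbb E\langle w,F(V)-V\rangle,\qquad s(F)=\mathbb P[V\not\sim V+\sqrt2Z].$$
For $\rho>0$, define
$$\kappa_\rho(w)=\inf\{c_w(F):s(F)\le\rho\}.$$

**Lemma 1.** The function $\kappa_\rho(w)$ is finite and continuous in $w$. It is nonincreasing, convex and continuous in $\rho$, and it vanishes for $\rho\ge1$.

The next lemma turns any randomized rounding rule into a foam. Define the loss $\mathcal L_M(u)=\min\{\langle w,u\rangle,\sqrt M\}$ if $u\ge0$, and $\mathcal L_M(u)=\sqrt M$ otherwise.

**Lemma 2.** Let $h$ be uniform on $Q_M$, and put $X=h+Z$ and $X'=h+Z'$, with $h,Z,Z'$ independent. Suppose that for every $M$ there is a jointly measurable random map $Y:\mathbb R^d\to\mathbb R^d$, independent of $(h,Z,Z')$, whose realizations have countable range, such that
$$\mathbb E\,\mathcal L_M(Y(X)-X)\le c+1/M,\qquad \mathbb P[Y(X)\ne Y(X')]\le\rho+1/M.$$
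Then $\kappa_\rho(w)\le c$.

## 4. A Second-Order Optimal Algorithm

Fix an integer $j\ge1$. By Lemma 1 and compactness, there is a finite family $\mathcal F_j$ of foams, each with $s(F)<\rho$, such that
$$\min_{F\in\mathcal F_j}c_w(F)\le\kappa_\rho(w)+1/j\qquad\text{for all }w\in[(|\mathcal I|+1)^{-1},j]^d.$$

As a fallback we use the Replicable Explore-then-Commit algorithm (REC) of Komiyama et al. (2024) with parameter $\rho/2$. They prove that it is $\rho/2$-replicable and has regret at most $CL/\Delta^2$, where $C=C(K,\rho,\mathcal I)$. They assume distinct means, but at fixed $T$ both guarantees extend by continuity in $\mu$. To *abort* means to run REC for the remaining rounds, using fresh rewards and an unused part of the seed.

**Algorithm 1 (Round-then-Commit, with parameter $j$).** Let $m=\lceil L^3\rceil$ and $L'=L+4\log L$.

1. Draw each arm $n_0=\lceil L^{0.9}\rceil$ times. Round each empirical mean down to the grid $L^{-0.4}(\mathbb Z+U_0)$, where $U_0\sim\mathrm{Unif}(0,1)$ comes from the seed, and call the result $\bar\mu_i$. Let $b=\arg\max_i\bar\mu_i$ and $D_i=\bar\mu_b-\bar\mu_i$ for $i\ne b$. Abort unless all $D_i\in[1/j,|\mathcal I|+1]$.
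2. Draw arm $b$ up to $m$ times in total, and each $i\ne b$ up to $n_i=\lceil2L/D_i^2-L^{0.7}\rceil$ times. Put
$$\hat\Delta_i=\hat\mu_{b,m}-\hat\mu_{i,n_i},\qquad X_i=\sqrt{2L}\,(D_i-\hat\Delta_i)/D_i.$$
3. Choose $F\in\mathcal F_j$ of least cost for the weights $(1/D_i)$. Take $V$ uniform on its cube from the seed, and put
$$Y=F(X+V)-V,\qquad N_i^\circ=\big\lceil(2L+\sqrt{8L}\,Y_i)/D_i^2+L^{0.4}\big\rceil.$$
Abort unless all $N_i^\circ\in[n_i,m]$. Draw each $i\ne b$ up to $N_i^\circ$ times.
4. If $\hat\mu_{b,m}-\hat\mu_{i,N_i^\circ}\ge\sqrt{2L'/N_i^\circ}+\sqrt{2L'/m}$ for all $i\ne b$, draw $b$ in all remaining rounds. Otherwise abort.

Within each step, arms are drawn in index order. Letting $j$ grow slowly with $T$ gives the following guarantee.

**Theorem 3.** There is a regular $\rho$-replicable algorithm such that, for every $\mu\in\Theta$,
$$\limsup_{T\to\infty}\mathcal E_T(\mu)\le\kappa_\rho(w(\mu)).$$

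## 5. Regret Lower Bound

**Theorem 4.** For every regular $\rho$-count-replicable algorithm and Lebesgue-almost every $\mu\in\Theta$,
$$\limsup_{T\to\infty}\mathcal E_T(\mu)\ge\kappa_\rho(w(\mu)).$$

As in Le Cam's treatment of superefficiency, the null set allows for algorithms tuned to particular models.

**Remark (Comparison with the upper bound).** The case $\rho=1$ imposes no replicability, and $\kappa_1=0$. Hence $\kappa_\rho\sqrt{8L}$ is the whole price of replicability, up to $o(\sqrt L)$. Replicating the counts costs exactly as much as replicating the sequence of draws.

## 6. The Value of the Constant

The sensitivity of the partition of $\mathbb R$ into intervals of length $x$ is
$$r(x)=\frac1x\int_0^x\mathbb P[\sqrt2|Z_1|>u]\,du=\operatorname{erfc}(x/2)+\frac{2(1-e^{-x^2/4})}{\sqrt\pi\,x}.$$
This function decreases strictly from $r(0)=1$ to $0$. Let $\ell=r^{-1}$. Let $-\zeta=-2.3381\ldots$ be the largest zero of the Airy function $\mathrm{Ai}$, and put
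$$\alpha=\sqrt{\frac{32\zeta^3}{27\pi}},\qquad \|w\|_{2/3}=\Big(\sum_iw_i^{2/3}\Big)^{3/2},\qquad \chi(w)=\frac{\max_iw_i^{2/3}}{\sum_iw_i^{2/3}}.$$

**Theorem 5.**

1. We have $\kappa_\rho(w)\ge\frac12\ell(\rho)\max_iw_i$, with equality when $d=1$.
2. For all $d,w,\rho$, we have $\kappa_\rho(w)\le\alpha\|w\|_{2/3}/\rho$.
3. For each $\varepsilon\in(0,1)$ there is $\delta>0$, independent of $d$, such that $\kappa_\rho(w)\ge(1-\varepsilon)\alpha\|w\|_{2/3}/\rho$ whenever $\rho\le\delta$ and $\chi(w)\le\delta$.
4. There is a universal $c>0$ such that $\kappa_\rho(w)\ge c\|w\|_{2/3}/\rho$ for all $d,w$ and $\rho\le1/2$.

The constant in Table 1 is $\sqrt8\,\alpha$. For equal gaps, the coefficient of $\sqrt{\log T}$ is asymptotic to $\sqrt8\,\alpha K^{3/2}/(\rho\Delta)$ as $K\to\infty$ and $\rho\to0$, at any relative speed.

## 7. Replicating Only the Best Arm's Count

For the weakest notion, the constant is explicit for all $K$ and $\rho$.

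**Theorem 6.** Theorems 3 and 4 hold for $\rho$-top-replicable algorithms with $\kappa_\rho(w)$ replaced by
$$\frac{\ell(\rho)}2\cdot\frac{(\sum_iw_i^4)^{1/2}}{\max_iw_i}.$$

For comparable gaps, this relaxation lowers the price by a factor of order $K$.

## 8. Related Work

**Replicable bandits.** Table 1 lists the closest results. Komiyama et al. (2024) also prove a two-armed lower bound. Deb and Banerjee (2026) extend it to $K$ Bernoulli arms and determine the worst-case dependence on $K$ up to logarithms. Those lower bounds stop growing with $T$, and those upper bounds do not identify the coefficient of $\log T$. They hold at finite horizons, whereas we fix $K$ and $\rho$ and let $T\to\infty$.

**Sharp regret asymptotics.** The first-order constant is due to Lai and Robbins (1985). For unrestricted algorithms and bounded rewards, the next term has order $\log\log T$ (Honda and Takemura, 2015; Garivier et al., 2019). Fan and Glynn (2022) study the $\sqrt{\log T}$ fluctuations of standard algorithms. Oversampling the leading arm, as in Step 2, follows Jin et al. (2021).

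**Rounding and isoperimetry.** Randomly shifted grids are a basic tool of Impagliazzo et al. (2022). Hopkins et al. (2024) relate replicable mean estimation to tilings of small surface area. Rounding by correlated sampling from a squared ground state comes from Kindler et al. (2008). We use the Poisson form of correlated sampling (Li and El Gamal, 2018; Angel and Spinka, 2019).

Theorem 5(3) relies on the Gaussian multi-bubble theorem of Milman and Neeman (2022). Novaga and Song (2026) combine that theorem with Gaussian smoothing to bound the surface area of parallelohedra. Our passage from noise sensitivity to perimeter extends the random thresholding of Kothari et al. (2014) and Neeman (2014) to several cells. It also uses rotation subadditivity (Kindler and O'Donnell, 2012) and the semigroup method of Bakry and Ledoux (1996) and Mossel and Neeman (2015).

## 9. Discussion

Replicability leaves the Lai–Robbins constant unchanged and adds a $\sqrt{\log T}$ term whose coefficient is geometric. For $K\ge3$ and fixed $\rho$, we have characterized this coefficient but have no closed form for it. We assume Gaussian rewards and a known horizon, and we make no claim of computational efficiency for large $K$.

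### 9.1 Summary for Practitioners

The second term is large at ordinary confidence levels. For two arms and $\rho=0.05$, the expansion reads $(2\log T+31.9\sqrt{\log T})/\Delta$. Its second term exceeds its first until $\log T\approx255$. The expansion is asymptotic, but it cautions against treating replicability as free at realistic horizons.

## Appendix A. Proofs on Foams

**Proof of Lemma 1.** The foam whose only cell is $Q_M$ has sensitivity at most $2d/M$, so $\kappa$ is finite. Fine grids give $\kappa_\rho=0$ for $\rho\ge1$. The function is monotone and homogeneous in $w$, hence continuous in $w$.

Given foams of periods $M_1,M_2$, fill half of $Q_{2M_1M_2}$ with copies of each. This averages both cost and sensitivity. So $\kappa_\rho$ is midpoint convex in $\rho$. Being nonincreasing, it is convex and continuous. ∎

**Proof of Lemma 2.** Given $Z$, the law of $h+Z$ is within $\|Z\|_1/M$ of the uniform law on $Q_M$ in total variation. So the law of $(X,X')$ is within $d/M$ of that of $(V,V')$, where $V'=V+Z'-Z$. In particular,
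$$\mathbb E\mathcal L_M(Y(V)-V)\le c_M:=c+1/M+d/\sqrt M.$$

Call $x\in Q_M$ *bad* if $\mathcal L_M(Y(x)-x)=\sqrt M$. Partition the other points of $Q_M$ by the value of $Y$. Cut the bad set by a grid so fine that $\langle w,F(x)-x\rangle\le\sqrt M$ there. The resulting random foam has $\mathbb Ec_w(F)\le c_M$.

Each of $V,V'$ has density at most $M^{-d}$, so each is bad with probability at most $c_M/\sqrt M$. Also $\mathbb P[V'\notin Q_M]\le2d/M$. Hence
$$\mathbb Es(F)\le\rho_M:=\rho+(1+3d)/M+2c_M/\sqrt M.$$
Jensen's inequality gives $c_M\ge\mathbb E\kappa_{s(F)}(w)\ge\kappa_{\rho_M}(w)$. Let $M\to\infty$. ∎

## Appendix B. Proofs on Algorithm 1

We prove Theorem 3. Implied constants may depend on $K,\rho,\mathcal I,j$, but not on $\mu$. We take $T$ large.

### B.1 The good event

Let $\mathcal G$ be the event that, for all arms and all $1\le n\le n'\le m$,
$$|\hat\mu_{i,n}-\mu_i|\le L^{0.02}n^{-1/2},\qquad |\hat\mu_{i,n}-\hat\mu_{i,n'}|\le L^{0.02}(1/n-1/n')^{1/2}.$$
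Each threshold is $L^{0.02}$ standard deviations, so $\mathbb P[\mathcal G^c]=O(L^6e^{-L^{0.04}/2})$. Let $\mathcal G_0\supseteq\mathcal G$ require only the first inequality, at $n=n_0$.

Suppose that $\mathcal G_0$ holds and Step 1 does not abort. Then $b$ is the unique best arm and $D_i=\Delta_i+O(L^{-0.4})$. Conditionally on Step 1, the bias of $\hat\Delta_i$ is $O((n_0/n_i)L^{-0.43})=O(L^{-0.53})$. Hence the conditional law of $X$ is
$$N\big(h+o(1),\,I_d+o(1)\big),\qquad h_i=\sqrt{2L}\,(D_i-\Delta_i)/D_i.\tag{1}$$

If $\mathcal G$ also holds, no later step aborts. Indeed, $X_i=O(L^{0.1})$ and $0\le Y_i-X_i=O(1)$, so $N_i^\circ-n_i=(1+o(1))L^{0.7}$ and Step 3 succeeds. Taylor expansion gives
$$\frac{2L}{x^2}=\frac{2L}{D_i^2}+\frac{4L(D_i-x)}{D_i^3}+O(L^{0.2})\quad\text{when }x=D_i+O(L^{-0.4}).\tag{2}$$
Taking $x=\hat\Delta_i$ and using $Y\ge X$, we get $N_i^\circ\ge2L/\hat\Delta_i^2+L^{0.4}/2$. Therefore
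$$\sqrt{2L'/N_i^\circ}\le\hat\Delta_i-\Omega(L^{-0.6}).$$
Since $|\hat\mu_{i,N_i^\circ}-\hat\mu_{i,n_i}|=O(L^{-0.63})$ and $\sqrt{2L'/m}=O(1/L)$, the test in Step 4 passes.

### B.2 Replicability

Two runs obtain different vectors $\bar\mu$ with probability $O(n_0^{-1/2}L^{0.4})=o(1)$. Condition on both first steps, and assume that they give the same $\bar\mu$ and satisfy $\mathcal G_0$.

If Step 1 aborts, the runs differ with probability at most $\rho/2$. Otherwise, they agree unless $\mathcal G$ fails in one of them or their vectors $Y$ differ. By (1), the pair $(X,X')$ is within $o(1)$ of $(h+Z,h+Z')$ in total variation. By periodicity, the vectors $Y$ then differ with probability at most $s(F)+o(1)$.

The total probability of nonreplication is thus at most
$$\max\Big\{\rho/2,\ \max_{F\in\mathcal F_j}s(F)\Big\}+o(1).$$
For large $T$ this is below $\rho$, uniformly over $\mathcal I^K$.

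### B.3 Regret

Steps 1–3 use at most $Km$ draws. Committing to a suboptimal arm requires either $\hat\mu_{i^*,n}\le\mu_{i^*}-\sqrt{2L'/n}$ for some $n\le m$, or $\hat\mu_{i,m}\ge\mu_i+\sqrt{2L'/m}$ for some $i$. This has probability at most $(m+K)e^{-L'}=O(1/(TL))$. Adding the regret of REC gives
$$R_T(\mu)\le C(L^3+L/\Delta^2),\tag{3}$$
with $C$ independent of $j$.

Now let $\Delta\ge2/j$. There is no abort on $\mathcal G$, and the fallback uses fresh randomness. Hence
$$R_T\le\sum_{i\ne i^*}\Delta_i\,\mathbb E[N_i^\circ;\mathcal G]+o(1).$$
By Cauchy–Schwarz, replacing $\mathcal G$ by $\mathcal G_0$ changes the sum by $o(1)$.

Given Step 1 and $X$, the vector $Y-X$ has the law of $F(V)-V$. Combining (1) with (2) at $x=\Delta_i$ gives, on $\mathcal G_0$,
$$\sum_{i\ne i^*}\Delta_i\,\mathbb E[N_i^\circ\mid\text{Step 1}]=2H_1L+\sqrt{8L}\,\big(c_{(1/D_i)}(F)+o(1)\big).$$

Consequently there is $T_j$ such that, for $T\ge T_j$, Algorithm 1 is $\rho$-replicable, satisfies (3), and has $\mathcal E_T(\mu)\le\kappa_\rho(w(\mu))+2/j$ whenever $\Delta\ge2/j$. Take $T_j$ strictly increasing. Use parameter $j$ for $T_j\le T<T_{j+1}$, and use REC for $T<T_1$. This proves Theorem 3. ∎

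## Appendix C. Proofs on the Lower Bound

Suppose that Theorem 4 fails.

**(A) Localization.** By countable additivity and Fubini's theorem, after relabeling the arms we can find $c$, $T_0$, a value $\mu_1$ interior to $\mathcal I$, and a set $E\subset(\operatorname{int}\mathcal I)^d$ of positive measure with the following property. For $(\mu_2,\dots,\mu_K)\in E$, arm 1 is the unique best arm and
$$\mathcal E_T(\mu)\le c<\kappa_\rho(w(\mu))\qquad\text{for all }T\ge T_0.$$

Keep $\mu_1$ fixed. Let $\mu^0\in E$ be a Lebesgue density point, and put $w=w(\mu^0)$. Fix $M$. For $i\ge2$ and $h\in Q_M$, set
$$n_i=\lceil2Lw_i^2\rceil,\qquad\mu_i(h)=\mu_i^0+h_i/\sqrt{n_i}.$$
The fraction of $h\in Q_M$ with $\mu(h)\in E$ tends to one. All estimates below are under $\mu(h)$ and are uniform in $h$. Its gaps satisfy
$$2L/\Delta_i^2=n_i+\sqrt{8L}\,w_i^2h_i+O(1).\tag{4}$$
Define
$$X_i=\sqrt{n_i}\,(\hat\mu_{i,n_i}-\mu_i^0),\qquad y_i=\frac{N_i-n_i+L^{0.4}}{\sqrt{8L}\,w_i^2}.$$
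The vector $X$ is a function of the dataset, whether or not those entries are observed, and $X\sim N(h,I_d)$.

**(B) The algorithm must round upward.** We show that $\mathbb P[y\not\ge X]=o(1/L)$.

Fix $i\ge2$. Let $\mu'$ be the model obtained by raising the mean of arm $i$ to $\mu_1+1/L$. By regularity,
$$\mathbb P_{\mu'}[N_i\le T/2]\le 2LR_T(\mu')/T\le L^{O(1)}/T.$$
Put $g=\Delta_i+1/L$ and $S(n)=\sum_{k\le n}(r_{i,k}-\mu_i(h))$. The log-likelihood ratio of the observed history under $\mu(h)$ against $\mu'$ is $\Lambda=N_ig^2/2-gS(N_i)$. A change of measure gives
$$\mathbb P[N_i\le T/2,\ \Lambda\le L-L^{0.3}]\le L^{O(1)}e^{-L^{0.3}}.$$

With probability $1-o(1/L)$, this event fails and
$$|S(n)-S(n')|\le L^{0.02}|n-n'|^{1/2}\qquad\text{for all }0\le n,n'\le2n_i.$$
Assume both. Then $X_i=O(L^{0.02})$, so $y_i\ge X_i$ if $N_i\ge n_i+L^{0.6}$. Otherwise $N_i\le T/2$, and so
$$N_i\ge2(L-L^{0.3})/g^2+2S(N_i)/g.$$
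This gives $N_i\ge n_i-O(L^{0.52})$. Thus $|N_i-n_i|\le L^{0.6}$ and $S(N_i)=S(n_i)+O(L^{0.32})$. Substituting this back, and using (4) and $S(n_i)=\sqrt{n_i}(X_i-h_i)$, we obtain
$$N_i\ge n_i+\sqrt{8L}\,w_i^2X_i-O(L^{0.32}).$$
Hence $y_i\ge X_i$ in this case too.

**(C) Regret is rounding cost.** Since $y_i\ge-O(\sqrt L)$ always, part (B) and Cauchy–Schwarz give $\mathbb E(y_i-X_i)^-=o(1)$. By (4),
$$\mathcal E_T(\mu(h))=\sum_i\Delta_iw_i^2\,\mathbb E(y_i-X_i)+o(1).$$
Also $\Delta_iw_i\to1$. For $\mu(h)\in E$ it follows that $\sum_iw_i\mathbb E(y_i-X_i)^+\le c+o(1)$. By (B) and Markov's inequality,
$$\mathbb E\mathcal L_M(y-X)\le c+o(1),\qquad\mathbb P[\exists i\ge2:N_i>n_i+L^{0.6}]=o(1).\tag{5}$$

**(D) Removing the rest of the data.** Modify the law of the dataset so that, in each row $i\ge2$, the entries after the $n_i$-th have mean $\mu_i^0$.

Consider the seed, row 1, and the first $n_i+\lceil L^{0.6}\rceil$ entries of each other row. Their joint law changes by $O(L^{-0.2})$ in total variation. They determine $X$ and whether all $N_i\le n_i+L^{0.6}$ for $i\ge2$, and in that case they determine $y$. By (5), for $\mu(h)\in E$, the joint law of $(X,y)$ in two runs changes by $o(1)$.

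Under the modified law, the dataset is a function of $X$ and an independent variable $W$ whose law does not depend on $h$. Here $W$ consists of row 1, the residuals $r_{i,n}-\hat\mu_{i,n_i}$ for $n\le n_i$, and the later entries. Thus $y=Y(X;U,W)$ for a measurable map $Y$ with finite range.

Sharing $W$ between the runs can only increase agreement. Indeed, fix $U$ and put $p_v(W)=\mathbb P[Y=v\mid U,W]$. Then $\sum_v(\mathbb Ep_v)^2\le\sum_v\mathbb Ep_v^2$.

So for $\mu(h)\in E$, the random map $Y(\cdot\,;U,W)$ has expected loss at most $c+o(1)$ and disagreement probability at most $\rho+o(1)$. Both quantities are bounded for the other $h$. Averaging over $h\in Q_M$ and taking $T$ large verifies the hypothesis of Lemma 2. Hence $\kappa_\rho(w)\le c$, a contradiction. ∎

## Appendix D. Proofs on the Constant

We prove Theorem 5. By homogeneity, assume $\sum_iw_i^{2/3}=1$.

### D.1 One coordinate

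Let $\varphi$ be the standard Gaussian density. For any foam,
$$1-s(F)=M^{-d}\sum_{A\subset Q_M}\|\mathbf 1_A*\varphi\|_2^2,$$
where the sum runs over cells. Fix $i$. Omitting the convolution in the other coordinates can only increase each norm.

Let $\Lambda$ be the length of the section of the cell of $V$ through $V$ in direction $i$. The Riesz rearrangement inequality on each section gives $s(F)\ge\mathbb Er(\Lambda)$. The function $r$ is convex because the Gaussian tail is convex on $[0,\infty)$. So $s(F)\le\rho$ implies $\mathbb E\Lambda\ge\ell(\rho)$.

A section of length $\Lambda$ has mean distance at least $\Lambda/2$ from any upper bound. Hence $c_w(F)\ge w_i\ell(\rho)/2$. For $d=1$, equal intervals of rational length decreasing to $\ell(\rho)$ attain this bound in the limit. This proves part 1.

### D.2 The Airy construction

Let $\psi$ be proportional to $\mathrm{Ai}(x-\zeta)\mathbf 1_{x\ge0}$, with $\int\psi^2=1$. Multiply the equation $-\psi''+x\psi=\zeta\psi$ by $\psi$, and separately by $x\psi'$, and integrate over $(0,\infty)$. The two identities give
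$$\int\psi'^2=\zeta/3,\qquad\int x\psi^2=2\zeta/3.$$
For $\lambda>0$, put $\lambda_i=\lambda w_i^{1/3}$ and $f(x)=\prod_i\lambda_i\psi(\lambda_ix_i)^2$. This is a $C^1$ density on $\mathbb R^d$ supported on the positive orthant. For $S\sim f$,
$$\mathbb E\langle w,S\rangle=\frac{2\zeta}{3\lambda},\qquad\mathbb E\nabla\log f(S)=0,\qquad\mathbb E|\nabla\log f(S)|^2=\frac{4\zeta\lambda^2}3.$$

Take a unit-rate Poisson process $\{(y_k,t_k)\}$ on $\mathbb R^d\times\mathbb R_+$. Let $Y(x)$ be the $y_k$ minimizing $t_k/f(y_k-x)$, and set $Y(x)=0$ on the null event that there is no unique minimizer.

Fix $x,x'$, and write $p=f(\cdot-x)$ and $q=f(\cdot-x')$. A point $(y,t)$ wins at $x$ with probability $e^{-t/p(y)}$, so $Y(x)-x\sim f$. It wins at both $x$ and $x'$ with probability
$$\exp\Big(-t\int\max\Big\{\frac{p(z)}{p(y)},\frac{q(z)}{q(y)}\Big\}dz\Big).$$
Integrating over $t$, a common winner has density $pq/(q+B)$, where
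$$B(y)=\int\big(p(y)q(z)-q(y)p(z)\big)^+dz\ge p(y)-q(y).$$
Therefore
$$\mathbb P[Y(x)\ne Y(x')]=\int\frac{pB}{q+B}\le\int B=\tfrac12\|p\otimes q-q\otimes p\|_1.$$

The last two densities differ by a translation through $(x'-x,x-x')$. So, with $S,S'$ independent, the bound is at most
$$\tfrac12\mathbb E|\langle x'-x,\nabla\log f(S)-\nabla\log f(S')\rangle|.$$
Averaging over $x'-x\sim N(0,2I_d)$ and applying Cauchy–Schwarz gives at most $\lambda\sqrt{8\zeta/(3\pi)}$. Choose $\lambda$ to make this equal to $\rho$. The cost is then $\alpha/\rho$, and Lemma 2 proves part 2.

### D.3 Gaussian partitions under small noise

Let $\gamma$ be the standard Gaussian measure. Given a countable Borel partition of $\mathbb R^d$, rank its cells by decreasing $\gamma$-measure, and let $J$ be the rank of the cell of $G$. With $G,G'$ independent, put
$$\mathrm{RS}(\theta)=\mathbb P[G\not\sim G\cos\theta+G'\sin\theta].$$
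Let $g_n$ be the expected maximum of $n$ independent standard normals, so $g_n\sim\sqrt{2\log n}$.

**Lemma 7.** For fixed $k$, as $\theta\to0$,
$$\mathrm{RS}(\theta)/\theta\ge\pi^{-1/2}\,\mathbb Eg_{\min(J,k)}-o(1),$$
uniformly over dimensions and partitions.

*Proof.* Merge cells whose ranks are congruent modulo some $k'\ge k$. This does not increase $\mathrm{RS}$, and the merged cells are still in decreasing order. It changes $\min(J,k)$ with probability at most $k/k'$, because the first $k$ cells of each later block have at most $k/k'$ times the measure of the preceding block. Since $k'$ is arbitrary, it suffices to treat partitions with a fixed number of cells, which we again call $k$.

Let the cells be $A_1,\dots,A_k$, with measures $p_1\ge\dots\ge p_k$, and put $\Gamma=\sum_ap_ag_a$. We discard null cells and may assume $\mathrm{RS}(\theta)\le g_k\theta$.

**(A) Perimeter.** Let $\mathrm{Per}$ be half the sum of the Gaussian perimeters of the cells. Milman and Neeman (2022) prove that, among partitions of $\mathbb R^n$ into $k\le n+1$ cells of prescribed positive Gaussian measures, $\mathrm{Per}$ is minimized by the Voronoi cells of $k$ equidistant points. Adding unused coordinates shows that this minimum is a lower bound in every dimension.

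The minimizer can be written as the partition of $\mathbb R^k$ by the index $a^*$ maximizing $z_a-t_a$, for suitable shifts $t_a$. By the divergence theorem, its perimeter is $\mathbb EZ_{a^*}/\sqrt2$. Any random index $\iota$ with law $p$ satisfies $\mathbb EZ_{a^*}\ge\mathbb EZ_\iota$, since $\mathbb Et_{a^*}=\mathbb Et_\iota$.

Choose $n$ with probability $n(p_n-p_{n+1})$, where $p_{k+1}=0$, and let $\iota=\arg\max_{a\le n}Z_a$. Then $\iota$ has law $p$, and $\mathbb EZ_\iota=\mathbb Eg_n\ge\mathbb Eg_\iota=\Gamma$. So every partition with these measures has
$$\mathrm{Per}\ge\Gamma/\sqrt2.\tag{6}$$

**(B) A scale at which three cells rarely meet.** For $\sigma\in[\theta^{1/2},\theta^{1/4}]$, define
$$B_a(x)=\{z:\sqrt{1-\sigma^2}\,x+\sigma z\in A_a\},\quad u_a(x)=\gamma(B_a(x)),\quad m_a(x)=\int_{B_a(x)}z\,d\gamma.$$
Expectations below are over $x\sim\gamma$.

A union bound along the rotation shows that $\mathrm{RS}$ is subadditive. The Hermite expansion shows that it is nondecreasing on $[0,\pi/2]$. Thus
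$$\mathbb E\Big[1-\sum_au_a^2\Big]=\mathrm{RS}(\arccos(1-\sigma^2))\le(1+o(1))\sqrt2\,\sigma\,\mathrm{RS}(\theta)/\theta.\tag{7}$$

Let $\Phi$ be the normal distribution function and $\mathcal U=\Phi'\circ\Phi^{-1}$. Write $m_a=|m_a|e_a$ with $|e_a|=1$, and let $H_a=\{z:\langle e_a,z\rangle\ge s_a\}$ have measure $u_a$. For a universal $c>0$,
$$\mathcal U(u_a)-|m_a|=\int_{B_a\triangle H_a}|\langle e_a,z\rangle-s_a|\,d\gamma\ge c\,\gamma(B_a\triangle H_a)^2.\tag{8}$$
Since $\nabla u_a=\sqrt{1-\sigma^2}\,m_a/\sigma$, we get $|\nabla u_a|\le\mathcal U(u_a)/\sigma$.

The Ornstein–Uhlenbeck equation and $\mathcal U''=-1/\mathcal U$ give
$$-\frac d{d\sigma}\frac{\mathbb E\,\mathcal U(u_a)}\sigma=\frac1{\sigma^2}\mathbb E\Big[\mathcal U(u_a)-\frac{|m_a|^2}{\mathcal U(u_a)}\Big]\ge\frac{\mathbb E[\mathcal U(u_a)-|m_a|]}{\sigma^2}.$$
At $\sigma=\theta^{1/2}$, Jensen's inequality and (7) give
$$\mathbb E\,\mathcal U(u_a)\le\mathcal U\big(\mathbb E\min(u_a,1-u_a)\big)=O\big(\sigma\sqrt{\log(1/\theta)}\big).$$
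But $\int d\sigma/\sigma=\frac14\log(1/\theta)$ over the range of $\sigma$. Integrating the differential inequality and summing over $a$, we find a $\sigma$ in this range with
$$\sum_a\mathbb E[\mathcal U(u_a)-|m_a|]=o(\sigma).\tag{9}$$

Fix this $\sigma$. For a constant $\delta>0$, call $x$ *triple* if at least three of the $u_a(x)$ are at least $\delta$. Among the three corresponding unit vectors $e_a$, two have inner product at least $-1/2$. Their half-spaces overlap in measure at least $c(\delta)>0$, whereas the sets $B_a$ are disjoint. By (8) and (9), the triple points have measure $o(\sigma)$.

**(C) Thresholding.** Fix a small $\eta>0$ and let $\delta=\eta^2/k$. Draw $\tau\in[\eta,1-\eta]$ with density $\tau(1-\tau)/(z_\eta\,\mathcal U(\tau))$. As $\eta\to0$, the normalizer $z_\eta$ tends to $\int\Phi(1-\Phi)=\pi^{-1/2}$. Draw $\tau'$ uniformly from $[\delta,2\delta]$.

Label $x$ by the least $a$ with $u_a(x)>\tau$. If there is none, use the largest $a$ with $u_a(x)>\tau'$. This defines a new partition whose interfaces lie in the level sets $\{u_a=\tau\}$ and $\{u_a=\tau'\}$. By the coarea formula and the gradient bound, triple points contribute $o(1)$ to its expected perimeter.

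Near a point where only one $u_a$ is at least $\delta$, the label is constant. Consider a point where exactly two are, with indices $a<b$. Nearby, $u_a+u_b>1-\eta^2$, so $u_a\le\tau$ forces $u_b>2\delta$. The label there is thus $a$ if $u_a>\tau$, and $b$ otherwise. Only the level set $\{u_a=\tau\}$ contributes. Its coarea integrand vanishes unless $u_a\le1-\eta$, and in that case it is at most
$$\frac{u_a(1-u_a)}{z_\eta\sigma}\le\frac{u_au_b}{(1-\eta)z_\eta\sigma}\le\frac{1-\sum_cu_c^2}{2(1-\eta)z_\eta\sigma}.$$
By (7), some choice of thresholds gives
$$\mathrm{Per}\le\frac{\mathrm{RS}(\theta)/\theta}{\sqrt2(1-\eta)z_\eta}+o(1).$$

The label is $a$ wherever $u_a>1-\eta$. Also $\mathbb Eu_a=p_a$, and $\mathbb E[1-\max_au_a]=o(1)$ by (7). So the new cells have measures $p_a+o(1)$. Now (6) yields $\mathrm{RS}(\theta)/\theta\ge(1-\eta)z_\eta\Gamma-o(1)$. No estimate depends on the dimension. Let $\eta\to0$. ∎

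### D.4 A cheap foam has many cells in a Gaussian window

From here on we allow foams of any real period $M$. Fix $t>0$, take $G$ independent of $V$, and put $z=V-\sqrt t\,G$. Partition $\mathbb R^d$ by assigning $g$ to the foam cell of $z+\sqrt t\,g$. We call this the *window partition*. It depends only on $z\bmod M$, which is uniform and independent of $G$.

Let $J$ be the rank of the cell of $G$ in the window partition. Put $S=F(V)-V$, $H=\langle w,S\rangle$ and $\vartheta=8\zeta^3/27$.

**Lemma 8.** Let $u>0$ and $\eta\in(0,1)$. If $t\ge t_0(u,\eta)$ and $\chi(w)\le\chi_0(t,u,\eta)$, then every foam satisfies
$$\mathbb P\big[H\le u,\ \log J<(1-\eta)\vartheta t/u^2\big]\le\eta.$$

*Proof.* Let $\zeta'=(1-\eta/4)^{1/3}\zeta$. For $x\ge0$, define $\beta(x)=2\mathrm{Ai}'(x-\zeta')/\mathrm{Ai}(x-\zeta')$. Extend $\beta$ smoothly so that it vanishes on $(-\infty,-1]$. By the Airy equation,
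$$\Psi(x):=-\beta'(x)-\beta(x)^2/2=2(\zeta'-x)\qquad\text{for }x\ge0.$$
So $\Psi$ is Lipschitz on $\mathbb R$. The standard expansion $\mathrm{Ai}'(x)/\mathrm{Ai}(x)=-\sqrt x+O(1/x)$ gives $\beta'(x)=O(x^{-1/2})$ as $x\to\infty$, so $\beta^2$ is Lipschitz too.

Put $\lambda=2\zeta'/(3u)$, $\lambda_i=\lambda w_i^{1/3}$ and $\tau_i=t\lambda_i^2$. Define
$$\beta_i=\beta(\lambda_iS_i+\sqrt{\tau_i}\,G_i),\qquad\Xi=\sum_i\big(-\sqrt{\tau_i}\,\beta_iG_i-\tau_i\beta_i^2/2\big).$$

First condition on $z\bmod M$. The vector $S+\sqrt tG=F(V)-z$ is constant on each cell of the window partition, and hence so is each $\beta_i$. On a given cell, $e^\Xi$ is therefore the likelihood ratio of a fixed Gaussian shift. Its $\gamma$-integral over that cell is at most one. Summing over the first $n$ cells,
$$\mathbb P[J\le n,\ \Xi\ge x]\le ne^{-x}.\tag{10}$$

Now condition on $V$ instead, and suppose that $H\le u$. The summands of $\Xi$ are independent, with $\sum_i\tau_i=t\lambda^2$ and $\sum_i\tau_i\lambda_iS_i=t\lambda^3H$. Take $\chi$ so small that $\max_i\tau_i=t\lambda^2\chi\le1$. Gaussian integration by parts gives
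$$\mathbb E[\Xi\mid V]=\sum_i\tau_i\,\mathbb E[\Psi(\lambda_iS_i+\sqrt{\tau_i}G_i)\mid V]\ge t\lambda^2\big(2\zeta'-2\lambda u-C_\eta\sqrt{t\lambda^2\chi}\big).$$
Since $\beta^2$ is Lipschitz,
$$\operatorname{Var}(\Xi\mid V)\le C_\eta\sum_i\tau_i(1+\lambda_iS_i)\le C_\eta't\lambda^2.$$

Write $A=\vartheta t/u^2$. For small $\chi$, the conditional mean is at least $(1-\eta/2)A$. Chebyshev's inequality gives $\mathbb P[H\le u,\ \Xi<(1-3\eta/4)A]=O_\eta(1/A)$. With (10), the probability in the lemma is at most $O_\eta(1/A)+e^{-\eta A/4}$. This is below $\eta$ for large $t$. ∎

### D.5 Proof of parts 3 and 4

Write $s_\nu(F)=\mathbb P[V\not\sim V+\sqrt2\,\nu Z]$. Averaging over window partitions gives
$$s_\nu(F)=\mathbb E\,\mathrm{RS}(\theta)\qquad\text{when }t(1-\cos\theta)=\nu^2.\tag{11}$$

**Part 3.** Suppose that a foam has sensitivity at most $\rho$ and cost at most $1/\nu$, where $\nu=\rho/((1-\varepsilon)\alpha)$. Scale it by $\nu$, so that $\mathbb EH\le1$ and $s_\nu\le\rho$.

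Fix a large integer $N$. Apply Lemma 8 with $\eta=N^{-2}$ and $u=N/l$, for each $l=1,\dots,N^2$. Choose $t$ large, then $k$ large, and then $\chi$ small, all depending only on $N$. Since $g_n\sim\sqrt{2\log n}$, for each such $l$,
$$\mathbb P\big[g_{\min(J,k)}\ge(1-\eta)\sqrt{2\vartheta t}\;l/N\big]\ge\mathbb P[H\le N/l]-\eta.$$
By Jensen's inequality,
$$\frac1N\sum_{l\le N^2}\mathbb P[H\le N/l]\ge\mathbb E\frac1{H+1/N}-\frac1N\ge1-\frac2N.$$
Summing over $l$ therefore gives $\mathbb Eg_{\min(J,k)}\ge(1-4/N)\sqrt{2\vartheta t}$.

The angle in (11) satisfies $\theta\ge\nu\sqrt{2/t}$, and it tends to zero with $\rho$. For small $\rho$, the error term in Lemma 7 is at most one. Since $\alpha=\sqrt{4\vartheta/\pi}$, we obtain
$$\rho\ge s_\nu\ge\nu\big((1-4/N)\alpha-\sqrt{2/t}\big).$$
For $N$ and $t$ large in terms of $\varepsilon$, the right side exceeds $(1-\varepsilon)\alpha\nu=\rho$. This contradiction proves part 3.

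**Part 4.** Apply Lemma 8 with $u=10$, $\eta=0.1$ and a large universal $t$. If $\mathbb EH\le1$ and $\chi$ is below a universal threshold, then $\mathbb P[J\ge10]\ge0.8$. The cell of rank $J$ has measure at most $1/J$. So (11) at $\theta=\pi/2$ gives $1-s_{\sqrt t}\le\mathbb E[1/J]\le0.3$. After scaling, this says that $\kappa_{1/2}(w)\ge t^{-1/2}$.

For small $\chi$, this bound covers all $\rho\le1/2$ above any fixed threshold, and part 3 covers the smaller $\rho$. If instead $\chi$ exceeds a universal constant, part 1 gives $\kappa_\rho\ge\chi^{3/2}\ell(\rho)/2$. Since $xr(x)$ is increasing, $\rho\,\ell(\rho)\ge\ell(1/2)/2$ for $\rho\le1/2$. This proves part 4. ∎

## Appendix E. Proofs on the Best Arm's Count

We prove Theorem 6.

**Upper bound.** Modify Step 3 of Algorithm 1 as follows. First compute the targets $N_i^\circ$ with $Y=X$, and let $\Sigma$ be their sum. Put
$$q=\Big\lceil(\ell(\rho)+1/j)\sqrt{8L}\,\Big(\sum_iD_i^{-4}\Big)^{1/2}\Big\rceil.$$
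Raise the target of an arm with least $D_i$ until the sum of the targets reaches a residue modulo $q$ chosen uniformly by the seed. The increase is $O(\sqrt L)$, so Section B.1 still applies.

The increase is uniform on $\{0,\dots,q-1\}$. In Section B.3 it contributes $(1+o(1))\Delta q/2$ to the regret, in place of the foam cost.

In Section B.2, two runs that commit have the same $N_{i^*}$ whenever their rounded sums agree. By (1), these sums differ with probability
$$\mathbb E\min\{1,|\Sigma-\Sigma'|/q\}=r(\ell(\rho)+1/j)+o(1),$$
and $r(\ell(\rho)+1/j)<\rho$. Letting $j$ grow as in Section B.3 gives the upper bound.

**Lower bound.** Repeat Appendix C with the new constant. Put
$$v_i=\frac{w_i^2}{(\sum_kw_k^4)^{1/2}},\qquad\omega=\frac{(\sum_kw_k^4)^{1/2}}{\max_kw_k}.$$
Let $h$ range over a rotated copy of $Q_M$ with one edge along the unit vector $v$. Parts (A)–(C) do not use replicability, so (5) still holds.

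The scalar $\langle v,y\rangle$ is a function of $\sum_{i\ge2}N_i=T-N_1$. It therefore agrees between runs with probability at least $1-\rho$. Since $\omega v_i\le w_i$, the one-dimensional loss of $\langle v,y-X\rangle$ with weight $\omega$ is at most $\mathcal L_M(y-X)$.

In part (D), also share the component of $X$ orthogonal to $v$ between the runs. This again can only increase agreement. When $h$ is uniform on the rotated cube, this component is independent of $\langle v,h\rangle$ and of the noise along $v$. Lemma 2 in dimension one and Theorem 5(1) now give $c\ge\omega\,\ell(\rho)/2$, the required contradiction. ∎
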